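\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\one}{\mathbbm{1}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[]{On the Number and the Subgraphs of Distance Exceptional Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A connected graph with distance matrix $D$ is called distance exceptional if $Dx=\one$ has no solution. Dudarov et al.\ (2023) constructed one such graph of each order $n\geq 7$. We prove that there are $2^{\binom n2-\Theta(n)}$ of them on $n$ labeled vertices. The lower bound is explicit, and the upper bound is deduced from a singularity estimate of Liang, Yu and Yu. We also show that a subgraph can be prescribed. Every graph on $k$ vertices is an induced subgraph of an exceptional graph of each order $n\geq k+6$. Every connected graph on $k$ vertices is an isometric subgraph of an exceptional graph of each order $n\geq 18k+O(\log k)$, and here $\lfloor k/6\rfloor$ new vertices are sometimes necessary. Finally we determine, up to a constant factor, the least order of a graph with a given rational curvature index.
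\end{abstract}

\maketitle

\section{Introduction}
All graphs in this paper are finite and simple. For a connected graph $G=(V,E)$, let $D=(d(u,v))_{u,v\in V}$ be its distance matrix and let $\one$ be the all-ones vector. Steinerberger~\cite{stein} based a notion of curvature on the linear system $Dx=\one$, and found that it can be solved for nearly every graph he tested. We call a connected graph \emph{(distance) exceptional} if the system has no solution. Since $D$ is symmetric, this happens exactly when some $x\in\ker D$ has $\inner{x}{\one}\neq 0$. Up to isomorphism, the numbers of exceptional graphs on $1,2,\dots,10$ vertices are~\cite{OEIS}
$$1,\ 0,\ 0,\ 0,\ 0,\ 0,\ 2,\ 14,\ 398,\ 23923.$$

Our starting point is the main theorem of Dudarov, Feinberg, Guo, Goh, Ottolini, Stepin, Tripathi and Zhang~\cite{dud}, which says that this sequence is positive from the seventh term on. The same paper shows that an Erd\H{o}s--R\'enyi graph of fixed density is exceptional with probability $o(1)$, and that Cartesian products of exceptional graphs are exceptional. Chen--Tsui~\cite{chen} proved the corresponding statement for two graphs glued at a vertex.

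The strongest existence result known to us is due to Robertson--Southerland--Surya~\cite{rss}, whose terminology we use. They introduced the \emph{curvature index}, an invariant in $\mathbb R\cup\{\infty\}$ that vanishes precisely on exceptional graphs, and showed that it takes every rational value. They also proved that every graph is an induced subgraph of an exceptional graph, and that a connected graph \emph{of finite index} is an isometric subgraph of one \cite[Theorems 1.6 and 1.7]{rss}. These statements do not specify the order of the graph produced. The proportion of labeled graphs that are exceptional is left as an open problem in~\cite{rss}.

We strengthen the theorem of~\cite{dud} in two ways. First, we count the exceptional graphs of order $n$, determining their proportion up to a constant factor in the exponent. Second, we show that they contain every graph on at most $n-6$ vertices as an induced subgraph, and every connected graph on at most $(1/18-o(1))n$ vertices as an isometric subgraph, with no assumption on the index.

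\section{Main Results}

\subsection{Counting the examples}
Let $L_n$ be the number of exceptional graphs with vertex set $\{1,\dots,n\}$. Let $U_n$ be their number up to isomorphism, so that $U_n$ is the sequence displayed above.

\begin{theorem}\label{thm:count}
For each $n\geq 7$ we have $L_n\geq 21^{\,n-7}\,2^{\binom{n-7}{2}}$. Moreover, there are absolute constants $c,C>0$ such that, for each $n\geq 7$,
\[
c\,n^9\left(\frac{21}{128}\right)^{n}\ \leq\ \frac{L_n}{2^{\binom n2}}\ \leq\ \frac{n!\,U_n}{2^{\binom n2}}\ \leq\ Ce^{-cn}.
\]
In particular, $L_n$ and $n!\,U_n$ are both of the form $2^{\binom n2-\Theta(n)}$.
\end{theorem}

For the lower bounds we show that a kernel vector supported on seven or nine vertices can survive an arbitrary choice of the graph on the other vertices. The upper bound combines the reduction to diameter $2$ used in~\cite{dud} with a theorem from a recent preprint of Liang--Yu--Yu~\cite{lyy}. None of our other results depends on that theorem. We do not determine the constant in the exponent.

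\begin{quote}
\textbf{Question.} Does $\big(L_n/2^{\binom n2}\big)^{1/n}$ converge to $21/128$?
\end{quote}

\subsection{Prescribing a subgraph}
Being exceptional is a property of the metric, so besides induced subgraphs we consider subgraphs that inherit the metric.

\begin{definition}
A connected subgraph $G$ of $G'$ is \emph{isometric} if $d_G(u,v)=d_{G'}(u,v)$ for all $u,v\in V(G)$. Such a subgraph is in particular induced.
\end{definition}

\begin{theorem}\label{thm:embed}
Let $k\geq 1$.
\begin{enumerate}
\item For every graph $G$ on $k$ vertices and each $n\geq k+6$, some exceptional graph on $n$ vertices contains $G$ as an induced subgraph.
\item For every connected graph $G$ on $k$ vertices and each $n\geq 18k+16\log_2k+75$, some exceptional graph on $n$ vertices contains $G$ as an isometric subgraph.
\item There is a connected graph on $k$ vertices that is not an isometric subgraph of any exceptional graph on fewer than $k+\lfloor k/6\rfloor$ vertices.
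\end{enumerate}
\end{theorem}

The case $k=1$ of part (1) is the main theorem of~\cite{dud}. This case also shows that $6$ cannot be replaced by $5$ for all $k$, because $U_6=0$. Part (2) removes the finiteness assumption from \cite[Theorem 1.7]{rss} and makes the order linear. By parts (2) and (3), the number of new vertices needed for an isometric embedding is $\Theta(k)$ in the worst case.

\subsection{Small graphs with a given curvature index}
The proof of part (2) uses the following invariant from~\cite{rss}.

\begin{definition}
A connected graph has \emph{(curvature) index} $q\in\mathbb R$ if there is a vector $x$ with $\inner{x}{\one}=1$ and $Dx=q\one$. If there is no such $q$, the index is infinite.
\end{definition}

The index is unique, since two such pairs $(x,q)$ and $(x',q')$ satisfy $q=\inner{x'}{Dx}=\inner{Dx'}{x}=q'$. A graph is exceptional if and only if its index is $0$. As in~\cite{rss}, we cancel the index of a graph by attaching another graph to it. The attached graph can be kept small because of the next result, which turns a linear system into a graph of comparable size.

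\begin{theorem}\label{thm:ratio}
Let $B$ be an $(m-1)\times m$ matrix with entries in $\{0,\pm1\}$ whose kernel is spanned by one vector $\xi$. Let $\ell\geq1$ be an integer, and let $a,b\in\mathbb Z^m$ have entries of absolute value less than $2^\ell$, with $\inner{b}{\xi}\neq0$. Then some connected graph on at most $8m+16\ell+36$ vertices has index $\inner{a}{\xi}/\inner{b}{\xi}$.
\end{theorem}

This also yields a quantitative form of \cite[Theorem 1.6]{rss} that is sharp up to a constant factor. The \emph{height} of a fraction $s/t$ in lowest terms is $\max(|s|,|t|)$.

\begin{theorem}\label{thm:order}
Let $\nu(q)$ be the least order of a connected graph of index $q$. Uniformly over rationals $q$ of height $h$, as $h\to\infty$,
\[
(2-o(1))\frac{\log h}{\log\log h}\ \leq\ \nu(q)\ \leq\ (32+o(1))\frac{\log h}{\log\log h}.
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:count}}
For $m\geq3$, take disjoint sets $P$ and $N$ with $|P|=m+1$ and $|N|=m$. Let $\Gamma_m$ be the complete graph on $P\cup N$ with the edges of one $m$-cycle on $N$ removed. These are the examples of odd order in~\cite{dud}. The examples of even order given there are instances of the following lemma with a single vertex outside $\Gamma_m$.

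\begin{lemma}\label{lem:template}
Suppose that $G$ contains $\Gamma_m$ as an induced subgraph, and that every vertex outside $\Gamma_m$ has exactly one more non-neighbor in $N$ than in $P$. Then $G$ is connected and exceptional.
\end{lemma}

\begin{proof}
An outside vertex has at most $m-1$ non-neighbors in $P$, so it has a neighbor in $P$. Each vertex of $P$ is adjacent to all other vertices of $\Gamma_m$. Hence $G$ is connected, and $d(v,s)\leq2$ for all $v\in V(G)$ and $s\in P\cup N$.

Let $x$ equal $1$ on $P$, $-1$ on $N$ and $0$ elsewhere, so that $\inner{x}{\one}=1$. For $v\in P$ we have $(Dx)_v=m-m=0$. A vertex $v\in N$ has two non-neighbors among the other $m-1$ vertices of $N$, so $(Dx)_v=(m+1)-(m-1+2)=0$. If $v$ is an outside vertex with $j$ non-neighbors in $P$, then $(Dx)_v=(m+1+j)-(m+j+1)=0$. Thus $Dx=0$.
\end{proof}

For the upper bound we need the following special case of \cite[Theorem 1.1]{lyy}. For symmetric matrices of independent signs, an exponential bound was first obtained by Campos--Jenssen--Michelen--Sahasrabudhe~\cite{cjms}.

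\begin{theorem}[Liang--Yu--Yu]\label{thm:lyy}
There is an absolute constant $c_0>0$ with the following property. Let $X$ be a real symmetric $n\times n$ random matrix with zero diagonal. Suppose that the entries above the diagonal are independent, and that each takes any given value with probability at most $1/2$. Then $\mathbb P(\det X=0)\leq 2e^{-c_0n}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
The number of neighborhoods in $\Gamma_m$ that Lemma~\ref{lem:template} permits for an outside vertex is
\[
\sum_{j}\binom{m+1}{j}\binom{m}{j+1}=\binom{2m+1}{m-1}.
\]
This is $21$ for $m=3$ and $84$ for $m=4$. The edges between outside vertices are unrestricted. Placing $\Gamma_3$ on the first seven vertices therefore gives $L_n\geq21^{\,n-7}2^{\binom{n-7}2}$.

Now let $G$ be a uniformly random graph on $\{1,\dots,n\}$. On each set $S$ of nine vertices fix one copy of $\Gamma_4$, and let $E_S$ be the event that $G$ satisfies the hypothesis of Lemma~\ref{lem:template} with this copy. Then
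\[
\mathbb P(E_S)=\pi_n:=2^{-36}\left(\frac{84}{512}\right)^{n-9}=2^{-36}\left(\frac{21}{128}\right)^{n-9}.
\]
Let $S'\neq S$ be another set of nine vertices, and pick $v\in S'\setminus S$. There are at least $n-18$ pairs $uv$ with $u\notin S\cup S'$, and $E_S$ does not depend on any of them. Once all other pairs are revealed, $E_{S'}$ allows at most one of the two states of each such pair. Thus $\mathbb P(E_S\cap E_{S'})\leq2^{18-n}\pi_n$, and inclusion--exclusion gives
\[
\frac{L_n}{2^{\binom n2}}\geq\mathbb P\Big(\bigcup_SE_S\Big)\geq\binom n9\pi_n\left(1-\binom n92^{18-n}\right).
\]
This proves the lower bound for large $n$. Since $L_n>0$ for all $n\geq7$, the remaining values are covered by decreasing $c$.

For the upper bound, let $A$ be the adjacency matrix of $G$ and let $J$ be the all-ones matrix. If every two vertices have a common neighbor, then $D=2J-2I-A$. Theorem~\ref{thm:lyy} applies to $2J-2I-A$, and an exceptional graph has a singular distance matrix. Hence
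\begin{equation}\label{eq:labeled}
\frac{L_n}{2^{\binom n2}}\leq\binom n2\left(\frac34\right)^{n-2}+2e^{-c_0n}.
\end{equation}

We pass to unlabeled graphs by the standard orbit count. The number $n!\,U_n$ is the sum of $|\Aut(G)|$ over the labeled exceptional graphs. So $n!\,U_n-L_n$ is nonnegative, and it is at most the number of pairs consisting of a labeled graph and a nontrivial automorphism of it. There are at most $n^s$ permutations that move exactly $s\geq2$ vertices. Each moved vertex lies in at least $n-2$ moved pairs, so such a permutation moves at least $s(n-2)/2$ pairs and has at most $\binom n2-s(n-2)/4$ orbits on pairs. Therefore
\[
0\leq\frac{n!\,U_n-L_n}{2^{\binom n2}}\leq\sum_{s=2}^n\left(n\,2^{-(n-2)/4}\right)^s=O\big(n^22^{-n/2}\big).
\]
Together with \eqref{eq:labeled}, this completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:embed}}
We first prove Theorem~\ref{thm:ratio}. The graph is easier to describe through its complement.

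\begin{lemma}\label{lem:complement}
Let $F$ be a graph with an isolated vertex. Suppose that real weights $y_v$ satisfy
\begin{equation}\label{eq:weights}
y_v-\sum_{u\sim v}y_u=1\qquad\text{for all }v\in V(F),
\end{equation}
and that $\tau=\sum_vy_v\neq0$. Then the complement of $F$ is connected and has index $1-1/\tau$.
\end{lemma}

\begin{proof}
The complement has a vertex adjacent to all others. Its distance matrix is therefore $D=J-I+A_F$, where $A_F$ is the adjacency matrix of $F$. By \eqref{eq:weights}, $Dy=(\tau-1)\one$. Take $x=y/\tau$.
\end{proof}

\begin{lemma}\label{lem:gadget}
Let $M$ be an invertible $r\times r$ matrix and let $e,f\in\mathbb R^r$, all with entries in $\{0,\pm1\}$. If $\theta=\inner{f}{M^{-1}e}$ is nonzero, then some connected graph on $8r+12$ vertices has index $1-1/(4\theta)$.
\end{lemma}

\begin{proof}
Put
\[
S=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad
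p=\begin{pmatrix}e\\f\end{pmatrix},\qquad
z=\begin{pmatrix}(M^T)^{-1}f\\M^{-1}e\end{pmatrix}.
\]
Then $S$ is symmetric with zero diagonal, $Sz=p$, and $\inner{p}{z}=2\theta$. We build a weighted graph $F$ in three steps.

\emph{Step 1.} For $1\leq i\leq2r$ and $\sigma\in\{\pm1\}$, take two adjacent vertices $u_{i,\sigma}$ and $w_{i,\sigma}$, both of weight $\sigma z_i$. Join $u_{i,\sigma}$ to $u_{j,\sigma'}$ exactly when $S_{ij}=-\sigma\sigma'$. Let $Z$ be this set of $8r$ vertices, and for $v\in Z$ put
\[
\delta(v)=y_v-\sum_{u\in Z,\ u\sim v}y_u .
\]
Clearly $\delta(w_{i,\sigma})=0$. Apart from $w_{i,\sigma}$, the vertex $u_{i,\sigma}$ has one neighbor for each $j$ with $S_{ij}\neq0$, and that neighbor has weight $-\sigma S_{ij}z_j$. Hence $\delta(u_{i,\sigma})=\sigma(Sz)_i=\sigma p_i$. In particular $\delta$ takes values in $\{0,\pm1\}$.

\emph{Step 2.} Add two disjoint triangles with distinguished vertices $t_1$ and $t_2$, each of weight $-1$. Join every $v\in Z$ to exactly $1-\delta(v)$ of the vertices $t_1,t_2$, in any way. For $j=1,2$ let $\Sigma_j$ be the total weight of the neighbors of $t_j$ in $Z$. Give each of the other two vertices in the triangle of $t_j$ the weight $\alpha_j=-1-\Sigma_j/2$.

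\emph{Step 3.} Add six isolated vertices of weight $1$.

The graph $F$ has $8r+12$ vertices, and \eqref{eq:weights} is clear at the isolated ones. At $v\in Z$ its left side is $\delta(v)+(1-\delta(v))=1$. At $t_j$ it is $-1-2\alpha_j-\Sigma_j=1$. At the other vertices of that triangle it is $\alpha_j-(\alpha_j-1)=1$.

The triangle of $t_j$ has total weight $-3-\Sigma_j$, and $\Sigma_1+\Sigma_2=\sum_{v\in Z}(1-\delta(v))y_v$. So the total weight of $F$ is
\[
\tau=6+\sum_{v\in Z}y_v-6-\Sigma_1-\Sigma_2=\sum_{v\in Z}\delta(v)y_v=2\inner{p}{z}=4\theta .
\]
Lemma~\ref{lem:complement} now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $q=\inner{a}{\xi}/\inner{b}{\xi}$. The path on three vertices has index $1$, as $x=(1/2,0,1/2)$ shows, so we may assume $q\neq1$. Put $w=4(b-a)$. Its entries have absolute value less than $2^{\ell+3}$, and $\inner{w}{\xi}=4(1-q)\inner{b}{\xi}\neq0$. Expanding the entries in binary, write
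\[
b=\sum_{j=0}^{\ell-1}2^jb^{(j)},\qquad w=\sum_{j=0}^{\ell+2}2^jw^{(j)},\qquad b^{(j)},w^{(j)}\in\{0,\pm1\}^m .
\]
In the unknowns $x\in\mathbb R^m$, $g_0,\dots,g_{\ell-1}$ and $g'_0,\dots,g'_{\ell+2}$, consider the system
\begin{align*}
Bx&=0, & g_j&=\inner{b^{(j)}}{x}+\sum_{i>j}g_i\quad(0\leq j\leq\ell-1),\\
\sum_jg'_j&=1, & g'_j&=\inner{w^{(j)}}{x}+\sum_{i>j}g'_i\quad(0\leq j\leq\ell+2).
\end{align*}
It has $r=m+2\ell+3$ equations and $r$ unknowns. With all unknowns moved to the left, its matrix $M$ and its right side $e$ have entries in $\{0,\pm1\}$.

The equations in the right column determine $g$ and $g'$ from $x$. The tails $T_j=\sum_{i\geq j}g_i$ satisfy $T_j=2T_{j+1}+\inner{b^{(j)}}{x}$, which gives $\sum_jg_j=\inner{b}{x}$. In the same way $\sum_jg'_j=\inner{w}{x}$. The system thus has exactly one solution, the one with $x=\xi/\inner{w}{\xi}$, and so $M$ is invertible. If $f$ is the indicator vector of the unknowns $g_j$, then
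\[
\theta=\inner{f}{M^{-1}e}=\frac{\inner{b}{\xi}}{\inner{w}{\xi}}=\frac1{4(1-q)}.
\]
Lemma~\ref{lem:gadget} gives a graph of index $q$ on $8r+12=8m+16\ell+36$ vertices.
\end{proof}

To apply Theorem~\ref{thm:ratio} to a graph, we need to describe its index by equations with small coefficients.

\begin{lemma}\label{lem:tree}
For every connected graph $G$ on $m$ vertices there is an $(m-1)\times m$ matrix $B_G$ with entries in $\{0,\pm1\}$ such that $\ker B_G=\{x: Dx\in\mathbb R\one\}$.
\end{lemma}

\begin{proof}
For each edge $uv$ of a spanning tree, take the difference of rows $u$ and $v$ of $D$ as a row of $B_G$. Its entries lie in $\{0,\pm1\}$ by the triangle inequality. The vector $Dx$ is constant if and only if it agrees at the two ends of each edge of the tree.
\end{proof}

An infinite index cannot be cancelled by attaching a graph at a vertex \cite[Theorem 3.5]{rss}. We remove this obstruction by a parity argument. Let $G^*$ be the graph on $V(G)\times\{1,2\}$ in which two distinct vertices are adjacent when their first coordinates are equal or adjacent in $G$.

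\begin{lemma}\label{lem:double}
Let $G$ be a connected graph of odd order. Then $G^*$ contains $G$ as an isometric subgraph, has an invertible distance matrix, and has finite index.
\end{lemma}

\begin{proof}
If $D$ is the distance matrix of $G$, then that of $G^*$ is
\[
D^*=\begin{pmatrix}D&D+I\\D+I&D\end{pmatrix},
\]
which proves the first claim. The matrix $D^*$ acts as $-I$ on vectors $(y,-y)$ and as $2D+I$ on vectors $(y,y)$. Since $2D+I\equiv I\pmod 2$, the integer $\Delta=\det(2D+I)$ is odd. Hence $D^*$ is invertible.

For the same reason, all entries of the integer vector $y=\adj(2D+I)\one$ are odd. There is an odd number of them, so $\inner{y}{\one}\neq0$. As $D^*(y,y)^T=\Delta\one$, the index of $G^*$ is $\Delta/(2\inner{y}{\one})$.
\end{proof}

The last lemma is part of \cite[Theorem 3.5]{rss}; the case of two exceptional graphs is \cite[Theorem 6]{chen}. We include the short proof.

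\begin{lemma}\label{lem:glue}
Let $G_1$ and $G_2$ have finite indices $q_1$ and $q_2$. Form $G$ by identifying one vertex of each to a single vertex $o$. Then $G$ has index $q_1+q_2$, and $G_1,G_2$ are isometric subgraphs of $G$.
\end{lemma}

\begin{proof}
Every path between the two sides passes through $o$, so both sides are isometric. Let $x_1,x_2$ be vectors as in the definition of the index, extended by zero, and let $e_o$ be the indicator vector of $o$. Then $x=x_1+x_2-e_o$ has sum $1$. For $v\in V(G_1)$,
\[
(Dx)_v=q_1+\big(d(v,o)+q_2\big)-d(v,o)=q_1+q_2,
\]
and the computation for $v\in V(G_2)$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
(1) After adding isolated vertices we may assume that $G$ has $n-6$ vertices. Take a copy of $\Gamma_3$ with $N=\{v,v',v''\}$, and identify $v$ with a vertex of $G$. Join every other vertex $u$ of $G$ to all of $P$ and to $v'$. Join $u$ to $v''$ exactly when $u$ is not adjacent to $v$. The result has $n$ vertices and contains $G$ as an induced subgraph. Each such $u$ has no non-neighbor in $P$ and one in $N$, so Lemma~\ref{lem:template} applies.

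\smallskip
(2) Let $G_0=G$ if $k$ is odd, and let $G_0$ be $G$ with a pendant vertex added if $k$ is even. Then $G_1=G_0^*$ has $m\leq2k+2$ vertices and diameter at most $k$. By Lemma~\ref{lem:double}, it contains $G$ isometrically, its distance matrix $D$ is invertible, and there are $q\in\mathbb R$ and $\xi$ with $D\xi=q\one$ and $\inner{\xi}{\one}=1$. Because $D$ is invertible, $\xi$ spans the kernel of the matrix $B_{G_1}$ from Lemma~\ref{lem:tree}.

Apply Theorem~\ref{thm:ratio} with $B=B_{G_1}$, with $-a$ equal to a column of $D$, with $b=\one$, and with $\ell=\lfloor\log_2k\rfloor+1$. We obtain a graph of index $-q$ on at most $8m+16\ell+36$ vertices. Glue it to $G_1$ at a vertex. By Lemma~\ref{lem:glue}, the result has index $0$ and contains $G$ isometrically. Its order is
\[
n_0\leq 9m+16\ell+35\leq18k+16\log_2k+69 .
\]
Our assumption gives $n-n_0+1\geq7$, so by part (1) there is an exceptional graph on $n-n_0+1$ vertices. Gluing it on as well, we reach order $n$. By Lemma~\ref{lem:glue} the index is still $0$ and $G$ is still isometric.

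\smallskip
(3) Let $Q$ be the join of a triangle and three independent vertices. This is the graph $H_3$ of~\cite{dud}, and one of the graphs of infinite index noted in~\cite{rss}. Let $x$ equal $-1$ on the triangle and $1$ on the other three vertices. If $D_Q$ is the distance matrix of $Q$, then $D_Qx=\one$ and $\inner{x}{\one}=0$.

Put $t=\lfloor k/6\rfloor$. Take a path on $k-5t\geq t$ vertices, and glue a copy of $Q$ to each of $t$ distinct vertices of the path, which we call roots. The resulting graph $G$ has $k$ vertices. Each copy of $Q$ is isometric in $G$, and non-root vertices of different copies are at distance at least $3$.

Suppose that $G$ is an isometric subgraph of a connected graph $G'$ on fewer than $k+t$ vertices. No new vertex is adjacent to non-root vertices of two different copies, since that would put them at distance $2$. So there is a copy of $Q$, with root $o$, whose non-root vertices have no new neighbor. As $G$ is induced in $G'$, every path that enters this copy does so through $o$. Place $x$ on this copy and extend it by zero. Let $D'$ be the distance matrix of $G'$. Then $(D'x)_v=1$ for $v$ in the copy, and for every other $v$,
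\[
(D'x)_v=\sum_{u\in V(Q)}\big(d_{G'}(v,o)+d_Q(o,u)\big)x_u=0+(D_Qx)_o=1 .
\]
Thus $D'x=\one$, and $G'$ is not exceptional.
\end{proof}

\section{Proof of Theorem~\ref{thm:order}}
The lower bound comes from Hadamard's inequality.

\begin{lemma}\label{lem:height}
If a connected graph $G$ on $n$ vertices has finite index $q$, then $q$ is rational of height at most $n^{n/2+2}$.
\end{lemma}

\begin{proof}
The system $B_Gx=0$, $\inner{x}{\one}=1$ is consistent, and its coefficients and right sides lie in $\{0,\pm1\}$. Choose a nonsingular square submatrix of the coefficient matrix of largest size, and set the unknowns outside it equal to zero. Cramer's rule and Hadamard's inequality give a solution $x_v=\Delta_v/\Delta$ of the whole system, where $\Delta\neq0$ and the $\Delta_v$ are integers of absolute value at most $n^{n/2}$. By uniqueness of the index, $Dx=q\one$. So $q=\sum_vd(o,v)\Delta_v/\Delta$ for any vertex $o$, and the numerator has absolute value at most $n^2\cdot n^{n/2}$.
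\end{proof}

For the upper bound we need a small system with a very large solution. It is well known that systems of $m$ equations with coefficients in $\{0,\pm1\}$ can force ratios as large as $m^{\Theta(m)}$; see H{\aa}stad~\cite{hastad} and Alon--Vu~\cite{alonvu}. The related problem of realizing consecutive integers as determinants of binary matrices is studied by Shah~\cite{shah}. Here we need the solution to contain a geometric progression, and a Hadamard matrix provides one.

\begin{lemma}\label{lem:hadamard}
Let $\beta=2^\ell$ with $\ell\geq1$ an integer. Every rational of height less than $\beta^\beta$ is the index of a connected graph on at most $16\beta+16\ell+36$ vertices.
\end{lemma}

\begin{proof}
Let $H$ be the $\ell$-th Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Its entries are $\pm1$, and $H^2=\beta I$. For $x,y\in\mathbb R^\beta$, with coordinates indexed by $0,\dots,\beta-1$, consider the equations
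\[
y=Hx,\qquad x_{i+1}=(Hy)_i\quad(0\leq i\leq\beta-2).
\]
These are $2\beta-1$ homogeneous equations in $2\beta$ unknowns, with coefficients in $\{0,\pm1\}$. Given the first group, the second says that $x_{i+1}=\beta x_i$. So the solution space is spanned by $\xi=(x,Hx)$ with $x=(1,\beta,\dots,\beta^{\beta-1})$.

Let $q=s/t$ with $|s|,|t|<\beta^\beta$. Let the first $\beta$ coordinates of $a$ be the base-$\beta$ digits of $|s|$, multiplied by the sign of $s$, and let the others be zero. Define $b$ from $t$ in the same way. Then $\inner{a}{\xi}=s$ and $\inner{b}{\xi}=t$, and Theorem~\ref{thm:ratio} applies with $m=2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\beta\geq2$ be the least power of two with $\beta^\beta>h$. Then $(\beta/2)^{\beta/2}\leq h$, so $\beta\leq(2+o(1))\log h/\log\log h$. The upper bound follows from Lemma~\ref{lem:hadamard}.

For $n=\nu(q)$, Lemma~\ref{lem:height} gives $\log h\leq(n/2+2)\log n$. Hence $n\to\infty$ with $h$, and $n\log n\geq(2-o(1))\log h$. This gives $n\geq(2-o(1))\log h/\log\log h$.
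\end{proof}

\end{document}
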